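# On the Error Exponent per Sample in Universal Sequential Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A testing sequence is to be attributed to one of two unknown distributions, each of which supplies $\alpha$ training samples per testing sample. Hsu, Li, and Wang found the best error exponent per sample under a uniform bound on the expected stopping time (a Rényi divergence) and under a uniform bound on the error probability (a generalized Jensen-Shannon, or GJS, divergence). We ask what a single universal test can attain when neither quantity is held fixed, and we characterize all achievable exponent functions by cyclic inequalities. The two known exponents are the endpoints of a continuum, and both can be exceeded at every pair of distributions. One explicit test attains the GJS exponent that belongs to *twice* the training data, and the factor two is best possible. Another strictly exceeds the Rényi exponent everywhere, although no Rényi divergence of higher order is achievable. The KL exponent of known distributions can be attained at any prescribed pair, but by any one family of tests only on a null set of pairs. The best average of the logarithm of the exponent under a prior is an optimal transport cost.

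## I. INTRODUCTION

When $P_0$ and $P_1$ are known, sequential testing converts samples into reliability at a fixed rate. For the Sequential Probability Ratio Test (SPRT), each additional expected sample under $P_1$ lowers the logarithm of the type-I error probability by about $D(P_1\|P_0)$, and no test does better [1]. The rate is the same whether one prescribes the sample size or the error probability.

Hsu, Li, and Wang [2] showed that this changes when the distributions are seen only through training sequences, as in Gutman's model [3]. If the expected stopping time must be at most $n$ for all pairs $(P_0,P_1)$, the best rate is a Rényi divergence, attained by their Sequential Type Matching Test (STMT). If the error probability must be at most $\beta$ for all pairs, it is a GJS divergence, attained by their Sequential Type Discriminating Test (STDT). The first constraint gives easy and hard pairs the same time budget, and the second asks the same reliability of them. Since the two answers differ, it is natural to ask how much of the loss relative to SPRT is caused by not knowing the distributions, and how much by the constraints. In particular, can one universal test have a better rate than both at every pair?

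The closest work after [2] is that of Li and Wang [4]. Following Levitan and Merhav [5], they let the required type-I exponent depend on the distributions. They keep the uniform bound on the expected stopping time, so their exponent never exceeds the Rényi divergence. Haghifam *et al.* [6] and Zhou *et al.* [7] normalize the logarithm of the error probability by the expected stopping time. The former obtain GJS exponents for fixed-length training sequences, with the SPRT bound as a partial converse. The latter prove a converse under the uniform error constraint. Boroumand and Guillén i Fàbregas [8] treat the case where one distribution is known. Comparing sequential tests through their parameter-dependent error rates and stopping times goes back to Berk [9], who evaluated several tests of a normal mean. To our knowledge, the rates achievable in universal classification without either constraint have not been determined.

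We determine them for the model of [2]. Firstly, a rate function is achievable if and only if it satisfies one inequality for each finite cycle of distribution pairs. Every such function is achieved by a test that waits for a type match and for a time that depends on how hard the problem appears.

Secondly, $\mathrm{GJS}(P_0,P_1,a)$ is achievable if and only if $a\le 2\alpha$, whereas [2] gives $a=\alpha$. For nearby distributions, the best fraction of the SPRT rate that can be guaranteed is $\frac{2\alpha}{1+2\alpha}$. Both exponents of [2] give $\frac{\alpha}{1+\alpha}$.

Thirdly, one explicit test has a strictly better rate than STMT at every pair. Nevertheless, the order $\frac{\alpha}{1+\alpha}$ of the Rényi divergence cannot be raised.

Finally, no test is best at all pairs, and the best test under a prior is found by transporting the prior onto itself. These results are compatible with the converses of [2], because the new tests satisfy neither uniform constraint.

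*Notation:* Logarithms are natural, $D(\cdot\|\cdot)$ is the KL divergence, and $\langle f,g\rangle=\sum_x f(x)g(x)$. For a pair $P=(P_0,P_1)$, we write $\bar P=(P_1,P_0)$.

## II. PROBLEM FORMULATION

Let $\mathcal X$ be an alphabet of finite size $d\ge2$, and let $\mathcal D$ be the set of pairs of distinct full-support distributions on $\mathcal X$. Given $P\in\mathcal D$ and $\theta\in\{0,1\}$, there are three independent i.i.d. sequences: a testing sequence with law $P_\theta$, and training sequences with laws $P_0$ and $P_1$. Their joint law is $\mathbb P^P_\theta$, with expectation $\mathbb E^P_\theta$.

Fix $\alpha>0$. By time $k$, the classifier has seen $k$ testing samples, with type $\Pi_k$. It has also seen $N_k=\lceil\alpha k\rceil$ samples of each training sequence, with types $\Pi_{0,k}$ and $\Pi_{1,k}$. A test $\Phi=(\tau,\delta)$ consists of a stopping time and a decision in $\{0,1\}$ determined by the samples seen by time $\tau$. Neither may depend on $P$. Its error probabilities are
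$$\pi_{1|0}(\Phi|P)=\mathbb P_0^P\{\delta=1\},\qquad \pi_{0|1}(\Phi|P)=\mathbb P_1^P\{\delta=0\}.$$

*Definition 1 (Consistent Family):* A family of tests $\{\Phi_n=(\tau_n,\delta_n)\}$ is consistent if, for every $P\in\mathcal D$, its expected stopping times are finite and both error probabilities tend to zero.

*Definition 2 (Efficiency):* The efficiencies, or error exponents per sample, of a consistent family are
$$\eta_0(P)=\liminf_{n\to\infty}\frac{-\log\pi_{1|0}(\Phi_n|P)}{\mathbb E_1^P[\tau_n]},\qquad \eta_1(P)=\liminf_{n\to\infty}\frac{-\log\pi_{0|1}(\Phi_n|P)}{\mathbb E_0^P[\tau_n]}.$$
A function $\eta:\mathcal D\to[0,\infty)$ is *achievable* if a single consistent family has $\eta_0(P)\ge\eta(P)$ and $\eta_1(P)\ge\eta(\bar P)$ for all $P\in\mathcal D$.

*Remark 1:* Each ratio compares the reliability of a decision with the time needed to reach that decision when it is correct. For SPRT, the ratios are $D(P_1\|P_0)$ and $D(P_0\|P_1)$ under either constraint. The test of Theorem 3 has the same asymptotic bound on the expected stopping time under both hypotheses. Its guarantee therefore also holds if one divides by the other expectation, as in [6], [7], or by the larger of the two.

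## III. PRELIMINARIES

For $a>0$ and $P\in\mathcal D$, put $I(P)=D(P_1\|P_0)$, $J(P)=I(P)+I(\bar P)$, and
$$R_a(P)=\min_V\{D(V\|P_0)+aD(V\|P_1)\}=-(1+a)\log\sum_xP_0(x)^{\frac1{1+a}}P_1(x)^{\frac a{1+a}},\tag{1}$$
$$G_a(P)=\min_V\{aD(P_0\|V)+D(P_1\|V)\}.\tag{2}$$
Thus $R_a(P)=D_{\frac a{1+a}}(P_1\|P_0)$ and $G_a(P)=\mathrm{GJS}(P_0,P_1,a)$. The minimizers are a normalized geometric mixture and an arithmetic mixture of $P_0,P_1$, respectively. Both functions are positive, continuous, and strictly increasing in $a$, and $G_a\le(1+a)\log2$. For nearby distributions they agree.

*Proposition 1:* Suppose $\max_x|P_1(x)/P_0(x)-1|\le\epsilon$, where $\epsilon$ is below an absolute constant. Then
$$I(P),\qquad \tfrac12J(P),\qquad \tfrac{1+a}{a}R_a(P),\qquad \tfrac{1+a}{a}G_a(P)$$
are equal up to factors $1+O(\epsilon)$, with absolute implied constants.

The proof is in Appendix A.

### A. The Two Universality Constraints

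In our terms, Theorems 1 and 2 of [2] show that STMT has $\eta_0=R_\alpha$ and that STDT achieves $G_\alpha$. We also use
$$G_a\le R_a\le I\qquad\text{for all }a>0.\tag{3}$$
The first inequality is proved in [2, Appendix D]. The second follows by taking $V=P_1$ in (1).

### B. Divergence Between the Hypotheses

The KL divergence per unit time of $\mathbb P_1^Q$ from $\mathbb P_0^P$ is
$$K(Q,P)=D(Q_1\|P_0)+\alpha D(Q_0\|P_0)+\alpha D(Q_1\|P_1).\tag{4}$$
Note that $K(P,P)=I(P)$, and that $K(\cdot,P)$ is bounded for fixed $P$. Dropping the second or the third term gives, respectively,
$$K(Q,P)\ge R_\alpha(P),\qquad K(Q,P)\ge G_\alpha(Q).\tag{5}$$
These bounds underlie the two exponents of [2]. Each discards the contribution of one training sequence.

## IV. MAIN RESULTS

We first characterize the achievable functions and then compare them with the GJS, Rényi, and KL divergences. The impossibility statements are proved in Section V, and the remaining proofs are in the Appendix.

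### A. The Achievable Efficiencies

Call a continuous function $t:\mathcal D\to(0,\infty)$ with $\inf t>0$ a *pace*.

*Definition 3 (Sequential Type Pacing Test):* Given a pace $t$ and $n\in\mathbb N$, let $\mathcal A_{\theta,k}$ be the event that
$$\|\Pi_k-\Pi_{\theta,k}\|_1\le k^{-1/3},\qquad(\Pi_{1-\theta,k},\Pi_k)\in\mathcal D,\qquad k\ge n\,t(\Pi_{1-\theta,k},\Pi_k).$$
The test STPT stops at the first $k$ for which $\mathcal A_{0,k}$ or $\mathcal A_{1,k}$ occurs. It outputs the smallest $\theta$ for which $\mathcal A_{\theta,k}$ occurs.

The first condition is the matching idea of STMT. The last lets the other training sequence decide how long to wait.

*Proposition 2:* Let $\lambda_t(P)=\inf_{Q\in\mathcal D}t(Q)K(Q,P)$. STPT is consistent and satisfies
$$\limsup_{n\to\infty}\frac{\mathbb E_1^P[\tau_n]}n\le t(P),\qquad\liminf_{n\to\infty}\frac{-\log\pi_{1|0}(\Phi_n|P)}n\ge\lambda_t(P).$$
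The same bounds hold for $\mathbb E_0^P[\tau_n]$ and $\pi_{0|1}$, with $\bar P$ on the right. Hence STPT achieves $\lambda_t/t$.

*Theorem 1:* For any function $\eta:\mathcal D\to[0,\infty)$, the following are equivalent.

(a) $\eta$ is achievable.

(b) For all $m\ge1$ and $P^1,\dots,P^m\in\mathcal D$, with $P^{m+1}=P^1$,
$$\prod_{j=1}^m\eta(P^j)\le\prod_{j=1}^mK(P^{j+1},P^j).\tag{6}$$

(c) There is a pace $t$ such that $t(P)\eta(P)\le t(Q)K(Q,P)$ for all $P,Q\in\mathcal D$.

Moreover, the efficiency $\eta_0$ of every consistent family satisfies (b).

No regularity is assumed of $\eta$. The expected stopping times of a competing family may also grow at unrelated speeds for different pairs.

### B. Beyond the GJS Exponent

*Theorem 2:* For $\gamma\in(0,1)$, STPT with pace $G_{\alpha/\gamma}^{-\gamma}$ achieves
$$R_{\alpha/(1-\gamma)}^{\,1-\gamma}\;G_{\alpha/\gamma}^{\,\gamma}.\tag{7}$$
In particular, $\sqrt{R_{2\alpha}G_{2\alpha}}$ is achievable. Conversely, for every consistent family and every full-support distribution $p$,
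$$\liminf_{P\to(p,p)}\frac{\eta_0(P)}{I(P)}\le\frac{2\alpha}{1+2\alpha}.\tag{8}$$
Consequently, $G_a$ is achievable if and only if $a\le2\alpha$.

*Remark 2:* The function (7) tends to $R_\alpha$ as $\gamma\to0$ and to $G_\alpha$ as $\gamma\to1$. By Proposition 1, the choice $\gamma=\frac12$ attains equality in (8). For nearby distributions it improves on both endpoints by the factor
$$\kappa=\frac{2+2\alpha}{1+2\alpha}\in(1,2).$$
There is also a gain for well-separated distributions. For the pair $P_0=[0.4,0.6]$, $P_1=[0.9,0.1]$ used in [2], and $\alpha=1$, the guaranteed efficiencies in nats are as follows.

| | STDT | STMT | STPT, $\gamma=\frac12$ | SPRT (known $P$) |
|---|---|---|---|---|
| $\eta_0$ | 0.297 | 0.337 | 0.402 | 0.551 |
| $\eta_1$ | 0.297 | 0.337 | 0.444 | 0.751 |

*Remark 3 (Source of the gain):* STMT typically errs when the testing sequence and the wrong training sequence both resemble a mixture $V$ of $P_0$ and $P_1$. The apparent pair $(P_0,V)$ is then harder than the true pair. A test that waits longer on harder-looking pairs forces this deviation to last longer, unless the remaining training sequence deviates too. Thus both training sequences contribute. For $\gamma=\frac12$ and distributions at a small distance $\Delta$, the stopping time is of order $n/\Delta$ and the logarithm of the error probability is of order $-n\Delta$. This is the familiar scaling of an SPRT with fixed boundaries for the sign of a normal mean.

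### C. Beyond the Rényi Exponent

Let $w(P)$ be the smallest entry of $P_0$ and $P_1$.

*Theorem 3:* There is $c>0$, depending only on $\alpha$, such that the pace
$$t(P)=1+\frac{c\,w(P)^5}{\sqrt{J(P)}}\tag{9}$$
satisfies $\lambda_t(P)/t(P)>R_\alpha(P)$ for every $P\in\mathcal D$. STPT with this pace also attains equality in (8). On the other hand, $R_a$ is achievable if and only if $a\le\alpha$.

*Remark 4:* The pace (9) satisfies $t(P)=t(\bar P)$. Fix any pair $P$, and give STMT a budget equal to the larger of the two expected stopping times of STPT at $P$. Then both error probabilities of STPT are exponentially smaller than those of STMT. The relative gain in the exponent cannot be uniform over $\mathcal D$, since $R_\alpha/I\to1$ when $P_0=[\frac12,\frac12]$ and $P_1\to[1,0]$.

### D. The KL Exponent and Optimality Under a Prior

Taking $m=1$ in (6) gives $\eta_0\le I$. This bound is tight at each single pair, but not simultaneously.

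*Theorem 4:*

(i) For every $P^*\in\mathcal D$, some consistent family has $\eta_0(P^*)=I(P^*)$.

(ii) Every consistent family has $\eta_0(P)<I(P)$ for Lebesgue-almost every $P\in\mathcal D$.

(iii) If $\mu$ is a probability measure with compact support in $\mathcal D$, then
$$\max_{\{\Phi_n\}\text{ consistent}}\int\log\eta_0\,d\mu=\min_{\Gamma}\int\log K(Q,P)\,d\Gamma(P,Q),$$
where $\Gamma$ ranges over the couplings of $\mu$ with itself. The maximum is attained by an STPT.

*Remark 5:* By (i) and (ii), no consistent family is at least as efficient as all others at every pair. The instance-optimality found in [2] is therefore a consequence of the uniform constraints.

## V. PROOF OF CONVERSE

We start from the change-of-measure bound of [2], and multiply it around cycles so that the unknown stopping times cancel.

*Lemma 1:* For every consistent family and all $P,Q\in\mathcal D$,
$$\limsup_{n\to\infty}\frac{-\log\pi_{1|0}(\Phi_n|P)}{\mathbb E_1^Q[\tau_n]}\le K(Q,P).$$

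*Proof:* Let $p_n=\pi_{0|1}(\Phi_n|Q)$ and $q_n=\pi_{1|0}(\Phi_n|P)$. By data processing and optional stopping [2, Lemma 1], the KL divergence of $\mathrm{Ber}(1-p_n)$ from $\mathrm{Ber}(q_n)$ is at most
$$\mathbb E_1^Q[\tau_n]D(Q_1\|P_0)+\mathbb E_1^Q[N_{\tau_n}]\big(D(Q_0\|P_0)+D(Q_1\|P_1)\big).$$
Since $N_k\le\alpha k+1$, it follows that
$$(1-p_n)\log\frac1{q_n}-\log2\le\Big(\mathbb E_1^Q[\tau_n]+\frac1\alpha\Big)K(Q,P).$$
As $p_n,q_n\to0$, we have $\mathbb E_1^Q[\tau_n]\to\infty$, and the claim follows. ∎

### A. The Cyclic Inequalities

Lemma 1 with $Q=P$ shows that $\eta_0$ is finite. For a cycle, shifting the denominators by one position gives
$$\prod_j\eta_0(P^j)\le\liminf_n\prod_j\frac{-\log\pi_{1|0}(\Phi_n|P^j)}{\mathbb E_1^{P^{j+1}}[\tau_n]}\le\prod_jK(P^{j+1},P^j).$$
This proves the last sentence of Theorem 1, and hence (a)⇒(b).

### B. The Factor Two Is Optimal

Fix a nonzero vector $z$ with $\sum_xz(x)=0$, and write $[u]=p+\epsilon uz$. For fixed $u,v$, as $\epsilon\to0$,
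$$D([v]\|[u])=\tfrac12\epsilon^2(v-u)^2\sum_x\frac{z(x)^2}{p(x)}+O(\epsilon^3).$$
Put $h=1/(1+2\alpha)$ and $A_j=([-jh],[1-jh])$. Consider the cycle
$$A_0\to A_1\to\dots\to A_m\to\bar A_m\to\dots\to\bar A_1\to\bar A_0\to A_0.$$
For each of the $2m$ steps $P\to Q$ that change the index,
$$\frac{K(Q,P)}{I(P)}\to(1-h)^2+2\alpha h^2=\frac{2\alpha}{1+2\alpha}.$$
For the two steps with $Q=\bar P$, the ratio tends to $2\alpha$. By (6), some vertex $P$ of the cycle satisfies
$$\frac{\eta_0(P)}{I(P)}\le\Big[\Big(\frac{2\alpha}{1+2\alpha}\Big)^{2m}(2\alpha)^2\Big]^{\frac1{2m+2}}+o(1).$$
Letting $\epsilon\to0$ and then $m\to\infty$ proves (8). By Proposition 1, $G_a/I\to a/(1+a)$ as $P\to(p,p)$. Hence $G_a$ is not achievable for $a>2\alpha$.

### C. The Rényi Order Cannot Be Raised

Fix $a>\alpha$. We construct a cycle near the boundary of the simplex on which $R_a$ violates (6).

Choose a letter $x_0$ and a full-support distribution $\nu$ on the other letters. For $u>0$, now let $[u]$ give mass $\epsilon u$ to $x_0$ and distribute the rest according to $\nu$. As $\epsilon\to0$,
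$$\epsilon^{-1}D([v]\|[u])\to\phi(v,u):=v\log\frac vu-v+u,$$
$$\epsilon^{-1}R_a([u_0],[u_1])\to r(u_0,u_1):=u_0+au_1-(1+a)u_0^{\frac1{1+a}}u_1^{\frac a{1+a}}.$$
Both limits are homogeneous of degree one. Also, $r>0$ when $u_0\ne u_1$, and $\phi(v,u)\le u$ when $v\le u$. For a step $(u_0,u_1)\to(v_0,v_1)$, the ratio $K/R_a$ tends to the *weight*
$$\frac{\phi(v_1,u_0)+\alpha\phi(v_0,u_0)+\alpha\phi(v_1,u_1)}{r(u_0,u_1)}.$$
It suffices to find a cycle of off-diagonal points in $(0,\infty)^2$ whose weights have product less than one.

Since $r(\rho,1)\to a$ as $\rho\to0$, we can fix $\rho\in(0,1)$ with
$$q:=\frac{\alpha(1+\rho)}{r(\rho,1)}<1.$$
Let $m$ be large and $y=\rho^{2m+1}$. Constants below depend only on $a,\alpha,\rho$. The cycle has four parts.

1. Take the steps $(\rho^{j+1},\rho^j)\to(\rho^{j+2},\rho^{j+1})$ for $j=0,\dots,m-1$. Here $v_1=u_0$, so each weight is at most $q$.

2. Take the step $(\rho^{m+1},\rho^m)\to(\rho^{m+1},y)$. Its weight is at most $(\rho+\alpha)/r(\rho,1)$.

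3. Take $m^2$ steps $(u,y)\to(ue^h,y)$ with $h=(m+1)m^{-2}\log(1/\rho)$, ending at $(1,y)$. Throughout, $y/u\le\rho^m$. The numerator of each weight is at most $u(1+\alpha\phi(e^h,1))=u(1+O(m^{-2}))$. The denominator is at least $u(1-(1+a)\rho^{ma/(1+a)})$. The product of these $m^2$ weights is therefore $O(1)$.

4. Take the step $(1,y)\to(\rho,1)$. Its numerator is at most $\alpha+\alpha\log(1/y)=O(m)$, and its denominator tends to one.

The total product is $O(mq^m)$. Fixing $m$ large and then $\epsilon$ small violates (6).

### D. The KL Exponent Is Attained Only on a Null Set

Error probabilities and expected stopping times are countable sums of nonnegative polynomials in $P$. Hence $E=\{P:\eta_0(P)=I(P)\}$ is a Borel set. Suppose it has positive measure, and let $P^*\in E$ be a Lebesgue density point.

Uniformly for $P,Q$ near $P^*$, Taylor expansion of (4) gives
$$\log\frac{K(Q,P)}{I(P)}=\frac{\langle Q_1-P_1,\log(P_1/P_0)\rangle}{I(P)}+O(\|Q-P\|_1^2).\tag{10}$$
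Put $z=P_1^*-P_0^*$. For a base point $P$, define
$$P(u,v)=(P_0+uz,\,P_1+vz),\qquad F_P(u,v)=\frac{\big\langle z,\log\frac{P_1+vz}{P_0+uz}\big\rangle}{I(P(u,v))}.$$
At $P=P^*$ and $u=v=0$, the numerator of $F_P$ equals $J(P^*)$. The $u$-derivatives of its numerator and denominator both equal $-\chi^2$, where $\chi^2=\sum_xz(x)^2/P_0^*(x)$. Therefore
$$B:=\partial_uF_{P^*}(0,0)=\frac{\chi^2\,\big(J(P^*)-I(P^*)\big)}{I(P^*)^2}>0.$$

Traverse the square $(0,0)\to(0,\epsilon)\to(\epsilon,\epsilon)\to(\epsilon,0)\to(0,0)$ with $m$ equal steps per side. This gives a cycle of $4m$ pairs $P(u,v)$. The linear terms in (10) form a Riemann sum for $\int_0^\epsilon[F_P(0,v)-F_P(\epsilon,v)]\,dv$. Thus, uniformly over base points with $\|P-P^*\|_1\le\epsilon$,
$$\sum_j\log\frac{K(P^{j+1},P^j)}{I(P^j)}\le-B\epsilon^2+C\Big(\epsilon^3+\frac{\epsilon^2}m\Big),$$
where $C$ does not depend on $m$ or $\epsilon$. Fix $m>2C/B$. The right side is then negative for all small $\epsilon$.

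Each vertex is a fixed translate of the base point and lies within $O(\epsilon)$ of $P^*$. By the density property, the base points for which some vertex lies outside $E$ have measure $o(\epsilon^{2d-2})$. The ball of base points has measure proportional to $\epsilon^{2d-2}$. For small $\epsilon$, some such cycle therefore lies entirely in $E$, which contradicts (6). This proves Theorem 4(ii).

## APPENDIX

### A. Proof of Proposition 1

Write $\|v\|^2=\sum_xv(x)^2/P_0(x)$. By Taylor's theorem,
$$D(U\|U')=\sum_x\frac{(U(x)-U'(x))^2}{2\zeta(x)},$$
with $\zeta(x)$ between $U(x)$ and $U'(x)$. If $U/P_0$ and $U'/P_0$ are $1+O(\epsilon)$, this equals $(1+O(\epsilon))\frac12\|U-U'\|^2$. That settles $I$ and $J$.

All arithmetic and normalized geometric mixtures of $P_0,P_1$ lie in the same range. They include the minimizers of (1) and (2), as well as the minimizers of the corresponding quadratic problems. Both quadratic problems have value $\frac a{1+a}\cdot\frac12\|P_1-P_0\|^2$, which settles $R_a$ and $G_a$. ∎

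### B. Proof of Proposition 2

*1) Expected stopping time:* Given $\epsilon>0$, choose a neighborhood $\mathcal U\subset\mathcal D$ of $P$ on which $t\le t(P)+\epsilon$. For $k\ge n(t(P)+\epsilon)$, the event $\{\tau_n>k\}$ implies
$$\|\Pi_k-\Pi_{1,k}\|_1>k^{-1/3}\quad\text{or}\quad(\Pi_{0,k},\Pi_k)\notin\mathcal U.$$
By Hoeffding's inequality, this has $\mathbb P_1^P$-probability at most $C_1e^{-C_2k^{1/3}}$, with positive constants independent of $n$ and $k$. Summing over $k$ gives $\mathbb E_1^P[\tau_n]\le n(t(P)+\epsilon)+O(1)$.

*2) Error probability:* By the method of types [10] and $N_k\ge\alpha k$, the $\mathbb P_0^P$-probability that $(\Pi_k,\Pi_{0,k},\Pi_{1,k})=(Q_1,Q_0,Q')$ is at most
$$\exp\big(-k[D(Q_1\|P_0)+\alpha D(Q_0\|P_0)+\alpha D(Q'\|P_1)]\big).$$
On $\mathcal A_{1,k}$ we have $\|Q'-Q_1\|_1\le k^{-1/3}$. The function $D(\cdot\|P_1)$ is uniformly continuous, and the number of type triples is polynomial in $k$. Hence there is a sequence $\xi_k\to0$, independent of $n$, such that
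$$\mathbb P_0^P(\mathcal A_{1,k})\le\sup_{Q\in\mathcal D:\ nt(Q)\le k}e^{-kK(Q,P)+k\xi_k},$$
where an empty supremum is zero. For such $Q$ and any $\epsilon\in(0,1)$, (5) gives
$$kK(Q,P)\ge(1-\epsilon)n\lambda_t(P)+\epsilon kR_\alpha(P).$$
Therefore
$$\pi_{1|0}(\Phi_n|P)\le e^{-(1-\epsilon)n\lambda_t(P)}\sum_{k\ge1}e^{-k(\epsilon R_\alpha(P)-\xi_k)}.$$
The series converges and does not depend on $n$. Letting $\epsilon\to0$ in both parts proves the two bounds.

Exchanging the labels gives the other two bounds. Consistency follows because $\lambda_t\ge(\inf t)R_\alpha>0$. ∎

### C. Achievability in Theorem 1

Proposition 2 gives (c)⇒(a). For (b)⇒(c), we adapt Rockafellar's construction of a potential from cyclic inequalities [11]. The next lemma makes the potential continuous even though $\mathcal D$ is not compact.

*Lemma 2:* For each compact $\mathcal C\subset\mathcal D$, there is $L$ such that
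$$K(Q',P)\le(1+L\|Q-Q'\|_1)\,K(Q,P)\qquad\text{for all }Q,Q'\in\mathcal C,\ P\in\mathcal D.$$

*Proof:* Let $\Lambda=\log(1/w(P))$ and $w_0=\min_{\mathcal C}w$. With $H$ denoting entropy,
$$K(Q,P)=\Big\langle Q_1+\alpha Q_0,\log\frac1{P_0}\Big\rangle+\alpha\Big\langle Q_1,\log\frac1{P_1}\Big\rangle-(1+\alpha)H(Q_1)-\alpha H(Q_0).$$
Entropy is Lipschitz on distributions with entries at least $w_0$. So, for some $L_1$ independent of $P$,
$$|K(Q',P)-K(Q,P)|\le L_1(1+\Lambda)\|Q-Q'\|_1.$$
The same formula gives $K(Q,P)\ge\alpha w_0\Lambda-(1+2\alpha)\log d$, while (5) gives $K(Q,P)\ge\min_{\mathcal C}G_\alpha>0$. Together these imply $1+\Lambda\le L_2K(Q,P)$, with $L_2$ independent of $P$ and $Q$. Take $L=L_1L_2$. ∎

Assume (b). If $\eta\equiv0$, take $t\equiv1$. Otherwise, fix $P^*$ with $\eta(P^*)>0$ and define
$$t(Q)=\sup\prod_{j=1}^m\frac{\eta(P^j)}{K(P^{j+1},P^j)},$$
where the supremum is over $m\ge1$ and chains with $P^1=P^*$ and $P^{m+1}=Q$.

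By (6), $t(P^*)\le1$. Applying Lemma 2 to the last factor gives
$$t(Q)\le(1+L\|Q-Q'\|_1)\,t(Q')\qquad\text{for }Q,Q'\in\mathcal C.$$
The choice $\mathcal C=\{Q,P^*\}$ shows that $t$ is finite. Choosing $\mathcal C$ to be a compact neighborhood then shows that it is continuous. The one-step chain gives $t(Q)\ge\eta(P^*)/K(Q,P^*)$, so $\inf t>0$. Thus $t$ is a pace.

Finally, appending $Q$ to a chain ending at $P$ gives $t(Q)\ge t(P)\eta(P)/K(Q,P)$, which is (c). ∎

### D. Achievability in Theorem 2

Divide the first term of (4) between the two training sequences:
$$K(Q,P)=(1-\gamma)\Big[D(Q_1\|P_0)+\frac{\alpha}{1-\gamma}D(Q_1\|P_1)\Big]+\gamma\Big[D(Q_1\|P_0)+\frac\alpha\gamma D(Q_0\|P_0)\Big].$$
The first bracket is the objective of (1) for the pair $P$, evaluated at $V=Q_1$. The second is the objective of (2) for the pair $Q$, evaluated at $V=P_0$. By the weighted AM-GM inequality,
$$K(Q,P)\ge R_{\alpha/(1-\gamma)}(P)^{1-\gamma}\;G_{\alpha/\gamma}(Q)^{\gamma}.\tag{11}$$

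The function $t=G_{\alpha/\gamma}^{-\gamma}$ is a pace, because $G_{\alpha/\gamma}$ is positive, continuous, and bounded. By (11), $\lambda_t\ge R_{\alpha/(1-\gamma)}^{1-\gamma}$, so Proposition 2 yields (7). For $a\le2\alpha$, (3) gives $G_a\le G_{2\alpha}\le\sqrt{R_{2\alpha}G_{2\alpha}}$, so $G_a$ is achievable. ∎

### E. Achievability in Theorem 3

Write the pace (9) as $1+\psi$, and put $c=\alpha b^2/4$, with $b\in(0,\frac12]$ to be chosen. Fix $P$, and let $w,J,\psi,R$ denote the values of $w,J,\psi,R_\alpha$ at $P$. Let $s=\frac\alpha{1+\alpha}$ and $V\propto P_0^{1-s}P_1^s$. Direct calculation gives
$$K(Q,P)=R+\sigma,\qquad\sigma=\alpha D(Q_0\|P_0)+(1+\alpha)D(Q_1\|V).$$
We use three facts:
$$\min_xV(x)\ge w,\qquad R\le J\le w^{-2},\qquad J(P_0,V)\le sJ.\tag{12}$$
The first holds because the normalizing sum of $V$ is at most one. The second follows from (3) and $J\le2\log(1/w)$. For the third, the function $\varphi(u)=\log\sum_xP_0(x)^{1-u}P_1(x)^u$ is convex, so
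$$J(P_0,V)=s\big(\varphi'(s)-\varphi'(0)\big)\le s\big(\varphi'(1)-\varphi'(0)\big)=sJ.$$

Now let $Q\in\mathcal D$. If $\sigma\ge2\psi R$, then
$$t(Q)K(Q,P)\ge(1+2\psi)R.\tag{13}$$
Suppose instead that $\sigma<2\psi R$. We have
$$t(Q)K(Q,P)\ge(1+M\psi)R,\qquad M:=\Big(\frac{w(Q)}w\Big)^5\sqrt{\frac J{J(Q)}}\;\frac{K(Q,P)}R.\tag{14}$$
We show that $M$ is bounded below by a constant greater than one. By Pinsker's inequality and (12),
$$\Delta:=\max\{\|Q_0-P_0\|_1,\|Q_1-V\|_1\}\le\sqrt{2\sigma/\alpha}\le b\,w^{5/2}J^{1/4}\le bw.\tag{15}$$
Put $\epsilon=\sqrt J/w$.

*1) Small $\epsilon$:* Pinsker's inequality gives $|P_1/P_0-1|\le\epsilon$, and hence $V/P_0=1+O(\epsilon)$. By (15), $\Delta\le\sqrt\epsilon\,w$. Therefore $Q_1/Q_0=1+O(\sqrt\epsilon)$ and $w(Q)\ge(1-\sqrt\epsilon)w$. Inequality (11) with $\gamma=\frac12$ and Proposition 1 give
$$K(Q,P)\ge(1-O(\sqrt\epsilon))\frac{\alpha}{1+2\alpha}\sqrt{J\,J(Q)},\qquad R\le(1+O(\epsilon))\frac{\alpha}{2+2\alpha}J.$$
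Thus
$$M\ge(1-O(\sqrt\epsilon))\,\kappa,\tag{16}$$
with an absolute implied constant. Choose $\epsilon_0>0$, depending only on $\alpha$, such that $M\ge\sqrt\kappa$ whenever $\epsilon\le\epsilon_0$.

*2) The case $\epsilon>\epsilon_0$:* By (12) and (15), all entries on the segment from $(P_0,V)$ to $Q$ are at least $w/2$. The derivative of $J(U,U')=\sum_x(U(x)-U'(x))\log\frac{U(x)}{U'(x)}$ in $U(x)$ is
$$\log\frac{U(x)}{U'(x)}+1-\frac{U'(x)}{U(x)}.$$
On this segment its absolute value is at most $4/w$, and the same holds for the derivative in $U'(x)$. Hence
$$\frac{J(Q)}J\le s+\frac{8\Delta}{wJ}\le s+8b\,\epsilon_0^{-3/2}.$$
Since $K(Q,P)\ge R$ and $w(Q)\ge(1-b)w$,
$$M\ge(1-b)^5\big(s+8b\,\epsilon_0^{-3/2}\big)^{-1/2}.$$
Because $s<1$, we can choose $b$, depending only on $\alpha$, so that this exceeds one.

Combining the two cases with (13) and (14), there is $M_0>1$ such that, for every $P$,
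$$\frac{\lambda_t(P)}{t(P)}\ge\frac{1+M_0\psi}{1+\psi}\,R>R.$$
In particular, $R_a$ is achievable for all $a\le\alpha$.

As $P\to(p,p)$, we have $\epsilon\to0$ and $\psi\to\infty$. Since $\kappa<2$, (13), (14), (16), and Proposition 1 give
$$\frac{\lambda_t(P)}{t(P)}\ge(\kappa-o(1))R=\Big(\frac{2\alpha}{1+2\alpha}-o(1)\Big)I(P).$$
So equality holds in (8). ∎

### F. Proof of Theorem 4(i) and (iii)

For (i), the function $t(Q)=1/K(Q,P^*)$ is a pace with $\lambda_t(P^*)=1$ and $t(P^*)=1/I(P^*)$. Apply Proposition 2.

For (iii), take any consistent family. By Theorem 1, there is a pace $t$ such that
$$\log\eta_0(P)\le\log K(Q,P)+\log t(Q)-\log t(P).$$
The function $\log t$ is bounded on the support $\mathcal S$ of $\mu$. Its two terms therefore cancel on integration against any coupling $\Gamma$, which proves the upper bound.

For the reverse bound, note that $\log K$ is continuous on the compact set $\mathcal S\times\mathcal S$. Kantorovich duality [12, Ch. 1] states that the minimum over $\Gamma$ is attained and equals $\int(f-g)\,d\mu$ for some continuous functions $f,g$ on $\mathcal S$ satisfying
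$$f(P)-g(Q)\le\log K(Q,P)\qquad\text{for all }P,Q\in\mathcal S.$$
For $Q\in\mathcal D$, define
$$t(Q)=\max_{P\in\mathcal S}\frac{e^{f(P)}}{K(Q,P)}.$$
This function is continuous because $\mathcal S$ is compact. It is bounded away from zero because each $K(\cdot,P)$ is bounded. So it is a pace, and on $\mathcal S$ it satisfies $t\le e^g$ and $\lambda_t\ge e^f$. By Proposition 2, the corresponding STPT has $\log\eta_0\ge f-g$ on $\mathcal S$, and it attains the upper bound. ∎
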